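# Uncomputability of Optimal Accuracy for Pure Differential Privacy on Integer Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accuracy claims for differential privacy algorithms often bound the error probability by $\kappa e^{-\rho\alpha}$ on inputs whose distance to disagreement exceeds $\alpha$. Earlier work checks such a claim for a given program. We ask whether *any* $\epsilon$-differentially private mechanism meets it. Inputs are integer vectors with $\ell_1$ or $\ell_\infty$ adjacency, and the ideal function is definable in Presburger arithmetic. For functions with finitely many values, $\rho=\epsilon$ is the largest rate that can always be met.

We prove that at this rate, for vector outputs with tolerance 1, the best $\kappa$ cannot be approximated within any constant factor. For every $\epsilon>0$ and $K>4$, no algorithm distinguishes the functions for which $\kappa=4$ is attainable from those for which $\kappa=K$ is not. We also construct a function for which some mechanism attains 4, while no computable mechanism attains $K$. The dimensions in both results depend on $\epsilon$ and $K$.

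In contrast, when $\rho<\epsilon$ and $e^\rho,e^\epsilon$ are rational, we compute the best $\kappa$ to any precision and synthesize a mechanism that attains it to that precision. The exact question remains undecidable, already for $\rho=0$, $\epsilon=\ln 2$ and three-valued functions of histograms. None of the results depends on a conjecture.

## 1 Introduction

A differential privacy algorithm [Dwork et al. 2006] replaces an ideal, deterministic computation $f$ by a noisy one. Barthe et al. [2021] gave a general definition of accuracy for such algorithms. An algorithm is $(\alpha,\beta,\gamma)$-accurate if its output is within $\gamma$ of $f(u)$, except with probability $\beta$, on each input $u$ whose *distance to disagreement* exceeds $\alpha$. This is the distance from $u$ to the nearest input where $f$ takes another value.

The claims they study typically have the form $\beta=\kappa e^{-\rho\alpha}$. They gave procedures that check such claims for a class of programs, and used them to search for better constants $\kappa$. A search of this kind concerns one program. It does not address two questions about the task itself:

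- *The best bound.* What is the least $\kappa$ that any private mechanism achieves for $f$? Can it be computed, at least approximately, from a description of $f$?
- *The best algorithm.* When some mechanism achieves a bound, is there an algorithm that comes close?

For finitely many inputs and outputs, linear programming answers both questions [Ghosh et al. 2009; Hardt and Talwar 2010]. This paper answers them for unbounded integer inputs and ideal functions definable in linear integer arithmetic. Such functions are easy to evaluate, and their first-order properties, including distance to disagreement, are decidable.

### Technical contributions

**The best bound cannot be approximated.** If $f$ takes $N$ values, the exponential mechanism achieves $\beta=Ne^{-\epsilon\alpha}$, and the rate $\epsilon$ cannot be improved in general. We show that, for vector outputs and $\gamma=1$, no algorithm can tell whether the factor $N$ can be replaced by 4 or must be $\Omega_\epsilon(N^{1/4})$ (Theorem 2). Thus one cannot decide whether the term $\ln N$ in the familiar bound $\alpha=(\ln N+\ln(1/\beta))/\epsilon$ is needed.

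**Algorithms can be much less accurate than mechanisms.** In the same setting, for every $K$ there is a function for which a private mechanism achieves $\kappa=4$, but no private algorithm achieves $\kappa=K$, whatever its running time (Theorem 3). Without privacy, this function is computed by a loop-free program that tests linear inequalities and congruences.

**Synthesis at smaller rates.** For $\rho<\epsilon$, with $e^\rho$ and $e^\epsilon$ rational, we give an algorithm that approximates the best $\kappa$ and produces a nearly optimal loop-free mechanism (Theorem 7). The mechanism is exactly $\epsilon$-differentially private. The approximation cannot be replaced by an exact decision (Theorem 8).

Two ideas underlie Theorems 2 and 3. First, at rate $\epsilon$, an input with large distance to disagreement imposes a joint constraint on inputs that are far apart, and this constraint does not weaken with distance. Second, such constraints can test an equation $c=ab$ with an arbitrarily large gap, although they are specified without multiplication. Hilbert's tenth problem then gives undecidability.

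## 2 Definition of Accuracy Claims

*Notation.* We use two standard input models: *histograms*, where $\mathcal U=\mathbb N^k$ has the $\ell_1$ norm, and *query answers*, where $\mathcal U=\mathbb Z^k$ has the $\ell_\infty$ norm. The input norm is written $\|\cdot\|$. Inputs at distance 1 are adjacent, and inputs at distance $j$ are joined by a path of $j$ adjacent pairs. The output set is $\mathcal V=\mathbb Z^s$ with the $\ell_\infty$ norm.

A *mechanism* $P$ assigns a distribution $P(u)$ on $\mathcal V$ to each input $u$. Put $\lambda=e^\epsilon$. The mechanism is *$\epsilon$-differentially private* if $P(u)\le\lambda P(u')$ pointwise for all adjacent $u,u'$. It is *computable* if a Turing machine, given $u$ and $v$, approximates $\mathsf{Prob}(P(u)=v)$ to any requested precision. Every probabilistic Turing machine that halts with probability 1 defines a computable mechanism.

We use the exponential mechanism [McSherry and Talwar 2007] in the following form. Suppose that finitely many scores $S_v(u)$ each change by at most 1 between adjacent inputs. Then choosing $v$ with probability proportional to $\lambda^{S_v(u)/2}$ is $\epsilon$-differentially private.

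*Definable* means first-order definable in Presburger arithmetic $\langle\mathbb Z,0,1,+,<\rangle$. This theory is decidable and eliminates quantifiers once congruences are added. Ideal functions $f:\mathcal U\to\mathcal V$ are assumed to be non-constant.

**Definition 1** ([Barthe et al. 2021], for these distances). Let
$$\mathsf{dd}(u)=\min\{\|u-u'\| : f(u')\ne f(u)\},\qquad \mathsf{err}_P(u)=\mathsf{Prob}(\|P(u)-f(u)\|_\infty>\gamma).$$
The mechanism $P$ is *$(\alpha,\beta,\gamma)$-accurate* for $f$ if $\mathsf{err}_P(u)\le\beta$ whenever $\mathsf{dd}(u)>\alpha$.

We write $D(u)=\mathsf{dd}(u)-1$. This is the largest integer radius of a ball around $u$ on which $f$ is constant.

**Definition 2.** Fix $\gamma,\alpha_0\in\mathbb N$ and a *rate* $\rho\ge0$. A mechanism *attains* $\kappa$ if it is $\epsilon$-differentially private and $(\alpha,\kappa e^{-\rho\alpha},\gamma)$-accurate for every integer $\alpha\ge\alpha_0$. The accuracy condition is equivalent to
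$$\mathsf{err}_P(u)\le\kappa e^{-\rho D(u)}\quad\text{whenever } D(u)\ge\alpha_0 .$$
We write $\kappa^*(f)$ for the infimum of the attainable $\kappa\ge 0$.

**Example 1.** The bounds in Barthe et al. [2021] for NoisyMax and AboveThreshold have rates $\epsilon/2$ and $\epsilon/8$. Rate $0$ expresses a single claim of $(\alpha_0,\kappa,\gamma)$-accuracy.

The following standard observation explains the role of the rate $\epsilon$.

**Proposition 1.** *If $f$ takes $N$ values, then $\kappa=N$ is attainable at rate $\epsilon$. In both input models there is a two-valued definable $f$ for which no $\kappa$ is attainable at any rate $\rho>\epsilon$.*

*Proof.* Give $f(u)$ the score $D(u)$, and give every other value of $f$ the score $-D(u)$. Adjacent inputs either have the same value of $f$ and values of $D$ within 1, or both have $D=0$. So the exponential mechanism applies, and its error is at most $N\lambda^{-D(u)}$.

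For the second statement, let $f(u_1,u_2)$ be $0$ if $u_1\le u_2$ and $2\gamma+1$ otherwise. A mechanism with positive rate has error at most $1/2$ at some $u^0$ with $f(u^0)=0$. For each $j\ge1$ there is an input $u$ with $f(u)\ne0$, $\|u\|=j$ and $D(u)=j-1$, namely $(j,0)$ or $(j,-j)$ according to the model. By privacy, $\mathsf{err}_P(u)\ge\frac12\lambda^{-j-\|u^0\|}$. Letting $j$ grow gives $\rho\le\epsilon$. ∎

## 3 The Realizability Problem and its Undecidability

The *realizability problem* asks, given $f$ and $\kappa$, whether some mechanism attains $\kappa$. Throughout this section, $\rho=\epsilon$, $\alpha_0=0$ and $\gamma=1$. We fix any $\epsilon>0$, any $K>4$, and either input model.

**Theorem 2.** *There are dimensions $k,s$ and a computable sequence of definable functions $f_n:\mathcal U\to\mathbb Z^s$, each with $O(\lambda^4K^4)$ values, such that:*

1. *if the $n$-th Turing machine does not halt, some mechanism attains 4 for $f_n$;*
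2. *if it halts, no mechanism attains $K$ for $f_n$.*

Since $K$ is arbitrary, no algorithm approximates $\kappa^*$ within a constant factor on definable functions with finitely many values.

**Theorem 3.** *There is a definable function with finitely many values for which some mechanism attains 4 and no computable mechanism attains $K$.*

Section 3.1 turns a labeling problem into a realizability problem. Section 3.2 encodes multiplication in the labeling problem. Sections 3.3 and 3.4 prove the theorems. We put $W=8K^2\lambda^2$.

### 3.1 Selection Systems

In a selection system, each site picks a label from a short list, and the sites of each group should use few labels between them.

**Definition 3.** A *selection system* consists of the following.

- Finite sets $\Lambda$ of *labels* and $\mathcal T$ of *types*. Each type $\tau$ has a non-empty *list* $\Lambda_\tau\subseteq\Lambda$ of at most four labels.
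- A non-empty definable set of *sites* $(\tau,y)$, with type $\tau$ and *address* $y\in\mathbb N^J\setminus\{0\}$.
- A non-empty definable set of *groups*. A group $g$ names at least two types as *present*, and gives a box $[lo_\tau,hi_\tau]\subseteq\mathbb N^J$ for each of them. All its lower corners $lo_\tau$ have the same $\ell_1$ norm $n_g\ge1$. The members of $g$ are the sites $(\tau,y)$ with $\tau$ present and $y\in[lo_\tau,hi_\tau]$.

A *labeling* gives each site a label from the list of its type. A *weighting* is a family of reals $w_i(l)\ge0$, indexed by sites $i$ and labels $l$, such that
$$\sum_{l\in\Lambda_\tau}w_i(l)\ge\tfrac12\quad\text{for each site $i$ of type $\tau$},\tag{1}$$
$$\sum_{l\in\Lambda}\ \max_{i\in g}\,w_i(l)\le W\quad\text{for each group $g$}.\tag{2}$$

**Lemma 4.** *Fix $\Lambda$, $\mathcal T$, the lists and $J$. From formulas defining a selection system, one can compute a definable $f:\mathcal U\to\mathbb Z^s$ with at most $|\mathcal T|+3$ values and with the following properties. The dimensions depend only on $|\mathcal T|$ and $J$.*

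*(a) If some labeling uses at most four labels in each group, then some mechanism attains 4.*

*(b) If $P$ attains $K$, then $w_i(l)=\mathsf{Prob}(P(u_i)\in E_l)$ is a weighting. Here $u_i$ is an input computable from $i$, and the $E_l$ are fixed finite sets.*

The proof is in Appendix A. Informally, a site becomes a small ball of inputs on which the correct outputs correspond to the labels of its list. A group becomes a large ball that touches the balls of its members, and on which every label is wrong. If the large ball has radius $R$, privacy forces each label chosen by a member to have probability of order $\lambda^{-R}$ at its center. The permitted error there is $\kappa\lambda^{-R}$. The radius cancels, and (2) remains.

### 3.2 Testing Multiplication

Identify a monic real quadratic $Q(X)$ with its pair of lower coefficients. For an integer $t$, define
$$\varphi_t(Q)=Q+10\,Q(t)\,(X-t).$$
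This is an affine map $\varphi_t(Q)=M_tQ+v_t$ with integer coefficients. It preserves $Q(t)$, so replacing $10$ by $-10$ gives its inverse. In particular, $M_t\in GL_2(\mathbb Z)$. Say that $t$ is *near* $Q$ if $|Q'(t)|\ge5|Q(t)|$.

**Lemma 5.** *At most two integers are near $Q$. If $t$ is not near $Q$, then $t$ is near $\varphi_t(Q)$.*

*Proof.* Let $r_1,r_2$ be the complex roots of $Q$. If $t$ is near $Q$, then $t$ is a root or $|\frac1{t-r_1}+\frac1{t-r_2}|\ge5$. So $t$ is within $2/5$ of a root, and each root is that close to at most one integer.

If $t$ is not near $Q$, then $\varphi_t(Q)$ has value $Q(t)$ at $t$, and its derivative there satisfies $|Q'(t)+10Q(t)|>5|Q(t)|$. ∎

We use the Davis–Putnam–Robinson–Matiyasevich theorem [Matiyasevich 1970]. From an index of a computably enumerable set $S\subseteq\mathbb N^2$, one can compute a polynomial equation with parameter $\bar n\in\mathbb N^2$ that is solvable in $\mathbb N$ exactly when $\bar n\in S$.

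Introduce a variable for each product, and rewrite $c=ab$ as $c+a=a(b+1)$ to make the second factor positive. Keeping only the linear conditions, we obtain a definable set of *candidates*
$$\pi=(\bar n,(a_j,b_j,c_j)_{j\le r}),\qquad a_j,c_j\ge0,\quad b_j\ge1 .$$
A candidate is a *witness* if $c_j=a_jb_j$ for all $j$. Then $\bar n\in S$ if and only if $\bar n$ has a witness. We may assume that $r\ge1$. We may also assume that every $\bar n$ has a candidate, by adding the non-witness whose triples all equal $(0,1,1)$.

**States.** Fix $m\ge2$, and identify $\mathbb Z_m$ with $\{0,\dots,m-1\}$. A *state* over a candidate $\pi$ is a tuple
$$\xi=(\pi,B,(x_j,z_j)_{j\le r}),\qquad B\in\mathbb N,\quad x_j\in\{0,\dots,b_j-1\}^2,\quad z_j\in\mathbb Z^2 .$$
For $t\in\mathbb Z_m$, the map $\Phi_t$ keeps $\pi$ and $B$ and updates each pair $(x_j,z_j)$. Omitting the index $j$, the update is
$$y=\left\lfloor \frac{M_tx+v_t}{b}\right\rfloor,\qquad x'=M_tx+v_t-by,\qquad z'=M_tz+av_t-cy,$$
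where the floor is taken in each coordinate.

The carry $y$ ranges over a finite set that depends only on $t$. A case distinction on $y$ therefore shows that $\Phi_t$ is definable. It is a bijection on states: $x\mapsto x'$ is $\varphi_t$ modulo $b$, and for fixed $x$ the map $z\mapsto z'$ is a bijection of $\mathbb Z^2$. Finally, the carries cancel in the identity
$$bz'-cx'=M_t(bz-cx)+(ab-c)\,v_t. \tag{3}$$

A state is *bounded* if all its coordinates lie in $[0,B]$, which forces $B\ge1$. The *address* of a bounded state $\xi$ is $(\xi,\,B\mathbf 1-\xi)$. Its $\ell_1$ norm is positive and depends only on $B$.

**Sites and groups.** The types are the pairs $(p,q)\in\mathbb Z_m^2$, with lists $\{\mathsf{left}_p,\mathsf{right}_q\}$. For each type and each bounded state $\xi$ there is a site $(p,q,\xi)$, whose address is that of $\xi$. There are two kinds of groups.

- For $p\in\mathbb Z_m$ and bounded $\xi$, the *left group* is $\{(p,q,\xi):q\in\mathbb Z_m\}$.
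- For $q\in\mathbb Z_m$ and a state $\xi$ such that all $\Phi_t^{-1}\xi$ are bounded, the *right group* is $\{(p,q,\Phi_{q-p}^{-1}\xi):p\in\mathbb Z_m\}$.

The members of a group have distinct types and the same $B$. So these are groups in the sense of Definition 3, with one-point boxes.

**Lemma 6.** *Let $\pi$ be a candidate.*

*(a) If $\pi$ is not a witness, the sites over $\pi$ have a labeling that uses at most three labels in each left or right group.*

*(b) If $\pi$ is a witness, one can compute a finite non-empty set $O$ of bounded states over $\pi$ with the following property. For all non-negative weights satisfying (2), the average of $w_i(\mathsf{left}_p)+w_i(\mathsf{right}_q)$ over the sites $i=(p,q,\xi)$ with $\xi\in O$ is at most $2W/m$.*

*Proof.* (a) Take the first $j$ with $c_j\ne a_jb_j$. Let $Q_\xi$ be the quadratic with coefficient vector
$$\frac{b_jz_j-c_jx_j}{a_jb_j-c_j}.$$
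By (3), $Q_{\Phi_t\xi}=\varphi_t(Q_\xi)$. Label the site $(p,q,\xi)$ with $\mathsf{right}_q$ if $t=(q-p)\bmod m$ is near $Q_\xi$, and with $\mathsf{left}_p$ otherwise.

By Lemma 5, a left group uses at most two labels besides $\mathsf{left}_p$. In the right group of $(q,\xi)$, the label $\mathsf{left}_p$ occurs only if $t$ is not near $Q_{\Phi_t^{-1}\xi}$. Then $t$ is near $Q_\xi$, which holds for at most two values of $p$.

(b) Let $B$ be the largest coordinate of $\pi$. Let $O$ consist of the states with this $B$ and with $z_j=a_jx_j$ for all $j$. These states are bounded. If $c=ab$ and $z=ax$, then $z'=ax'$, so each $\Phi_t$ permutes $O$.

The $m^2|O|$ sites over $O$ are therefore partitioned by $m|O|$ left groups, and also by $m|O|$ right groups. The members of a left group have distinct labels $\mathsf{right}_q$. By (2), their weights on these labels sum to at most $W$. The same holds for the labels $\mathsf{left}_p$ in a right group. The total is at most $2m|O|W$. ∎

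### 3.3 Proof of Theorem 2

Let $S=\{(n,0):\text{machine } n\text{ halts}\}$ and $m=\lfloor4W\rfloor+1$. Given $n$, form the system of Section 3.2 from the candidates of $(n,0)$, and let $f_n$ be the function given by Lemma 4. It has at most $m^2+3$ values, and its dimensions do not depend on $n$.

If machine $n$ does not halt, no candidate is a witness. Each group lies over a single candidate, so Lemmas 6(a) and 4(a) give a mechanism that attains 4.

If machine $n$ halts, there is a witness. A mechanism attaining $K$ would give a weighting by Lemma 4(b). The average in Lemma 6(b) would then be at least $1/2$ by (1), and at most $2W/m<1/2$. ∎

### 3.4 Proof of Theorem 3

We add escape labels, which must be used when a witness exists. An algorithm has to choose among them without knowing which other witnesses exist. We arrange that its choices are bad ones.

Fix integers $m\ge8W$ and $\ell>16W$. Take $2^\ell$ new labels, called *players*. A *match* is a set of two players, and we identify matches with natural numbers.

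**The system.** Let $S_e$ be the computably enumerable set with index $e$. We use its candidates for the pairs $(n,\{\mathsf a,\mathsf b\})$, where $n\ge1$ and $\{\mathsf a,\mathsf b\}$ is a match. Form sites, left groups and right groups as in Section 3.2, except that a site over such a candidate now has type $(p,q,\{\mathsf a,\mathsf b\})$ and list
$$\{\mathsf{left}_p,\mathsf{right}_q,\mathsf a,\mathsf b\}.$$
Lemma 6 is unaffected. The first coordinate of the site's address is $n$.

Add a *player group* for each $n\ge1$, player $\mathsf a$, pair $(p,q)$ and $B\in\mathbb N$. Its present types are $(p,q,\{\mathsf a,\mathsf b\})$ for $\mathsf b\ne\mathsf a$. Each has the box from $(n,0,\dots,0)$ to $(n,B,\dots,B)$. Let $f_e$ be the function that Lemma 4 assigns to this system.

**The choice of $e$.** Given $e$, run one knockout tournament on the $2^\ell$ players for each $n\ge1$, interleaving the tournaments. In tournament $n$, a match $\{\mathsf a,\mathsf b\}$ is played as follows.

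1. Enumerate the pair $(n,\{\mathsf a,\mathsf b\})$.
2. Search for a witness of this pair with respect to $S_e$, and compute its set $O$ from Lemma 6(b).
3. Treat machine $n$ as a description of a computable mechanism, with weights as in Lemma 4(b). Let $\omega(\mathsf a)$ and $\omega(\mathsf b)$ be the averages of $w_i(\mathsf a)$ and $w_i(\mathsf b)$ over the sites over $O$. Approximate both within $1/32$.
4. Eliminate the player with the larger approximation, breaking ties by a fixed rule.

If a search or simulation fails to return an answer, that tournament stalls. By Kleene's recursion theorem, there is an $e$ for which the enumerated set is $S_e$ itself. Fix this $e$, and let $f=f_e$.

**Some mechanism attains 4.** For each $n$, the enumerated matches form a forest on the players, since they belong to a knockout tournament. Choose a root in each tree. If $(n,\{\mathsf a,\mathsf b\})\in S_e$, label all its sites with whichever of $\mathsf a,\mathsf b$ is the parent. Otherwise the pair has no witness, and we label its sites by Lemma 6(a).

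Each left or right group uses at most three labels. A player group of $\mathsf a$ uses only $\mathsf{left}_p$, $\mathsf{right}_q$, $\mathsf a$, and the parent of $\mathsf a$ in forest $n$. So Lemma 4(a) applies.

**No computable mechanism attains $K$.** Suppose that machine $n$ describes one. Every enumerated pair has a witness, so tournament $n$ finishes. In each match, (1) and Lemma 6(b) give
$$\omega(\mathsf a)+\omega(\mathsf b)\ge\tfrac12-\tfrac{2W}m\ge\tfrac14 .$$
Hence the eliminated player has average weight at least $\frac18-\frac2{32}=\frac1{16}$.

Let $\mathsf a$ be the champion. Let $\mathsf b_1,\dots,\mathsf b_\ell$ be its opponents, and $O_1,\dots,O_\ell$ the sets used in those matches. Choose $(p,q)$ and states $\xi_j\in O_j$ uniformly and independently. Let $i_j$ be the site of type $(p,q,\{\mathsf a,\mathsf b_j\})$ with state $\xi_j$.

For large $B$, these sites lie in one player group. The $\mathsf b_j$ are distinct, so (2) gives $\sum_jw_{i_j}(\mathsf b_j)\le W$. Taking expectations yields $\ell/16\le W$, a contradiction. ∎

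## 4 Computing Optimal Accuracy at Smaller Rates

When $\rho<\epsilon$, the radius of a large ball no longer cancels, and constraints between distant inputs become weak. It is then enough to solve the problem on boxes of bounded size and average the solutions.

**Theorem 7.** *In both input models, there is an algorithm for the following task. It receives a definable $f$, possibly with infinitely many values, numbers $\gamma,\alpha_0\in\mathbb N$, rationals $e^\epsilon>e^\rho\ge1$, and a rational $\eta>0$. It returns a rational $\kappa$ with*
$$\kappa^*(f)\le\kappa\le\kappa^*(f)+\eta,$$
*and a loop-free program that attains $\kappa$. The program uses definable assignments, finite random choices with rational probabilities, and one sample $Y\in\mathbb Z^k$ with $\mathsf{Prob}(Y=y)$ proportional to $\nu^{-\|y\|}$, for a rational $\nu>1$.*

The proof is in Appendix B. The error $\eta$ cannot be dispensed with, even for a single claim about exact answers.

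**Theorem 8.** *There is a $k$ for which the following problem is undecidable. Given a definable function $f:\mathbb N^k\to\{0,1,2\}$ on histograms, is there a $(\ln2)$-differentially private mechanism that is $(1,\frac3{20},0)$-accurate for $f$?*

The proof, in Appendix C, builds paths along which the privacy inequalities must hold with equality. These paths follow the run of a counter machine.

## 5 Related Work

*Verification.* Barthe et al. [2021] is the closest earlier work. They decide accuracy for a class of programs with real inputs, in general assuming Schanuel's conjecture. Privacy is checked for related classes by Barthe et al. [2020], Chadha et al. [2021] and Bhusal et al. [2025]. The undecidability theorem of Barthe et al. [2021] concerns a given program that simulates a counter machine. In Theorem 2 no program is given, the ideal function is loop-free, and there is an arbitrarily large gap.

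*Optimal mechanisms and synthesis.* Ghosh et al. [2009] find universally optimal mechanisms for a single count. For binary functions, D'Oliveira et al. [2021] determine the optimal mechanism among those that treat all boundary inputs alike. In our notation its error is $e^{-\epsilon D(u)}/(1+e^\epsilon)$, which has rate $\epsilon$. Distance-based scores as in Proposition 1 appear in Johnson and Shmatikov [2013] and Asi and Duchi [2020]. The synthesis tools of Roy et al. [2021] and Wang et al. [2021] search for ways to add noise to a program, whereas Theorem 7 competes with all mechanisms.

*Hardness of privacy.* The classical separations between efficient private algorithms and unrestricted mechanisms use cryptographic assumptions [Dwork et al. 2009]. Theorem 3 concerns a finer quantity, the constant in the error probability. It is unconditional and covers all algorithms. We know of no earlier result of this kind.

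*Techniques.* Lemma 4(b) is a packing argument in the style of Hardt and Talwar [2010]. Lemma 5 is a ping-pong argument, in the spirit of von Neumann's [1929] paradoxical affine actions on the plane. Building graphs from affine maps modulo $b$ is due to Margulis [1973]. The new step is identity (3), which uses these two behaviors to test an equation. The tournament follows lower bounds for online assignment [Azar et al. 1995] and computable coloring [Bean 1976]. Averaging over shifted boxes is a form of the shifting method [Hochbaum and Maass 1985].

## 6 Conclusions

We have studied the best accuracy that pure differential privacy permits for definable functions of integer inputs. Below the rate $\epsilon$, with rational $e^\epsilon$ and $e^\rho$, the best constant can be approximated and a nearly optimal program can be synthesized. At the rate $\epsilon$, for vector outputs with tolerance 1, the constant cannot be approximated within any factor, and algorithms can fall short of it by any prescribed factor.

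Our constructions use integer inputs and dimensions that grow with the gap. We leave open whether inapproximability holds for real inputs, and whether some gap remains undecidable when $\gamma=0$.

## A Proof of Lemma 4

Let $h=\lceil\ln(2K)/\epsilon\rceil$. Then $K\lambda^{-h}\le\frac12$ and $4K\lambda^{h+1}\le W$. Choose an integer $L\ge2h$ such that
$$4\lambda^{-1/2}+|\Lambda|\lambda^{-L/2}\le4. \tag{4}$$

**Outputs.** Let $\mathcal V=\mathbb Z^{\mathcal T}$. For each type $\sigma$ and label $l$, define vectors by
$$F_\sigma[\tau]=\begin{cases}0&\text{if }\tau=\sigma\\3&\text{if }\Lambda_\tau\cap\Lambda_\sigma=\emptyset\\2&\text{otherwise,}\end{cases}\qquad o_l[\tau]=\begin{cases}1&\text{if }l\in\Lambda_\tau\\2&\text{otherwise.}\end{cases}$$
If $l\in\Lambda_\sigma$, then $\|o_l-F_\sigma\|_\infty\le1$. If $\Lambda_\sigma$ and $\Lambda_\tau$ are disjoint, then $\|F_\sigma-F_\tau\|_\infty=3$.

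**Positions.** Work first in $\mathbb N^{k_0}$, where $k_0=2J|\mathcal T|$, with two blocks of $J$ coordinates for each type.

For a site $i=(\tau,y)$, let $x_i$ have $Ly$ in both blocks of $\tau$ and zeros elsewhere. Distinct sites have positions at $\ell_1$ distance at least $2L$.

For a group $g$, set $lo_\tau=hi_\tau=0$ when $\tau$ is not present. Let $x_g$ have $(L\,lo_\tau,L\,hi_\tau)$ in the blocks of each $\tau$. Computing coordinate by coordinate gives, for $i=(\tau,y)$,
$$\|x_g-x_i\|_1=\|x_g\|_1-2L\|lo_\tau\|_1+2L\operatorname{dist}_1(y,[lo_\tau,hi_\tau]).$$
Put $r_g=\|x_g\|_1-2Ln_g$. Members of $g$ are at distance exactly $r_g$ from $x_g$. All other sites are at distance at least $r_g+2L$. Since two types are present, $r_g\ge2L$.

**Embedding.** There is a linear isometry $\iota:(\mathbb N^{k_0},\ell_1)\to\mathcal U$ with the following property.

> (E) For each $u\in\mathcal U$ and $j\in\mathbb N$, some $u'$ at distance $j$ from $u$ satisfies $\|u'-c\|=\|u-c\|+j$ for every $c$ in the image of $\iota$.

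For histograms, take $\iota(x)=(x,0)$, and add $j$ to the last coordinate of $u$.

For query answers, take $\iota(x)=(\langle\zeta,x\rangle)_{\zeta\in\{\pm1\}^{k_0}}$. For each pair $\{\zeta,-\zeta\}$, add $j$ to both coordinates of $u$ if $u_\zeta+u_{-\zeta}\ge0$, and subtract $j$ from both otherwise. Since $c_\zeta+c_{-\zeta}=0$, the two corresponding coordinates of $u-c$ have sum $u_\zeta+u_{-\zeta}$. So the larger of their absolute values grows by exactly $j$.

**The function.** Let $u_i=\iota(x_i)$, $u_g=\iota(x_g)$ and $h_g=r_g-h-1\ge0$. Define
$$H_i(u)=h-\|u-u_i\|,\qquad H_g(u)=h_g-\|u-u_g\|.$$
The triangle inequality gives
$$H_i+H_g\le-1\ \text{ for } i\in g,\qquad H_i+H_g\le-L\ \text{ for } i\notin g,\qquad H_i+H_{i'}\le-L\ \text{ for } i\ne i'. \tag{5}$$
Let $H(u)$ be the maximum of all $H_i(u)$ and $H_g(u)$. It exists because these integers are bounded above, by $H_i\le h$ and (5). Set
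$$f(u)=\begin{cases}F_\tau&\text{if $H_i(u)\ge0$ for a site $i$ of type $\tau$}\\ 6\cdot\mathbf 1&\text{if $H_g(u)\ge0$ for a group $g$}\\ 9\cdot\mathbf 1&\text{if $H(u)<0$ and the first coordinate of $u$ is even}\\ 10\cdot\mathbf 1&\text{if $H(u)<0$ and the first coordinate of $u$ is odd.}\end{cases}$$
By (5), $f$ is well defined. A formula for it can be computed from the formulas of the system.

We claim that $D(u)=\max(H(u),0)$. If $H(u)<0$, increasing the first coordinate by 1 changes $f$. If $H(u)\ge0$, then $f$ is constant on the ball of radius $H(u)$ around $u$, by the triangle inequality. Property (E) with $j=H(u)+1$ gives a point $u'$ with $H(u')<0$, where $f$ takes another value. This proves the claim.

**Proof of (a).** For each label $l$ that is used, let $S_l(u)$ be the maximum of $H_i(u)$ over the sites labeled $l$. Let $S_*(u)=\max_gH_g(u)$. These scores change by at most 1 between adjacent inputs. Run the exponential mechanism, and output $o_l$ for the choice $l$ and $6\cdot\mathbf 1$ for the choice $*$.

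If $H(u)<0$, the permitted error is 4 and there is nothing to check. Otherwise write $H=H(u)=D(u)$, and apply (5).

- Suppose $H=H_g(u)$. The choice $*$ is correct and has score $H$. The at most four labels used in $g$ have scores at most $-H-1$. All other labels have scores at most $-H-L$.
- Suppose $H=H_i(u)$. The label of $i$ is correct and has score $H$. The choice $*$ has score at most $-H-1$. All other labels have scores at most $-H-L$.

In both cases the error is at most $\lambda^{-H}(4\lambda^{-1/2}+|\Lambda|\lambda^{-L/2})$. By (4), this is at most $4\lambda^{-D(u)}$.

**Proof of (b).** Let $A_\tau$ be the set of outputs within distance 1 of $F_\tau$. For each $v\in\bigcup_\tau A_\tau$, fix a type $\sigma(v)$ with $v\in A_{\sigma(v)}$. Let $E_l$ be the set of such $v$ with $l\in\Lambda_{\sigma(v)}$.

If $v\in A_\tau$, then $\|F_\tau-F_{\sigma(v)}\|_\infty\le2$, so the lists of $\tau$ and $\sigma(v)$ meet. Hence $A_\tau\subseteq\bigcup_{l\in\Lambda_\tau}E_l$. Since $\mathsf{err}_P(u_i)\le K\lambda^{-h}\le\frac12$, condition (1) follows.

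Every output in a set $E_l$ has coordinates at most 4, and so is wrong at $u_g$. Each output lies in at most four of these sets. Every member of $g$ is at distance $h_g+h+1$ from $u_g$, so privacy gives
$$\sum_l\max_{i\in g}w_i(l)\le\lambda^{h_g+h+1}\sum_l\mathsf{Prob}(P(u_g)\in E_l)\le\lambda^{h_g+h+1}\cdot4K\lambda^{-h_g}\le W .$$
This is condition (2). ∎

## B Proof of Theorem 7

Put $\mu=e^\rho$ and $\nu=(\lambda+\mu)/2$. Fix an integer $R\ge2$. Let $\Omega=\{0,\dots,R-1\}^k$, and let $\partial\Omega$ consist of its points with some coordinate equal to $0$ or $R-1$.

**Local problems.** Consider $y\in\mathbb Z^k$ for which the box $(y+\Omega)\cap\mathcal U$ is non-empty. Let $\kappa_y$ be the least constant attainable by a mechanism defined only on this box, with $D$ still measured in $\mathcal U$. By restriction, $\kappa_y\le\kappa^*(f)$. We show how to find an optimal mechanism $P_y$.

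If $f$ is constant on the box, $P_y$ outputs that constant and $\kappa_y=0$. Otherwise $D\le kR$ on the box. Define the *trace* of an output $v$ to be
$$\{a\in\Omega : y+a\in\mathcal U,\ \|v-f(y+a)\|_\infty\le\gamma\}.$$
Outputs with the same trace can be merged, and outputs with empty trace can be replaced by any fixed output. Neither change harms privacy or accuracy.

So $\kappa_y$ is the value of a finite rational linear program. This program is determined by the *pattern* of $y$: which points $y+a$ lie in $\mathcal U$, the values of $D$ there, and which non-empty traces occur. There are finitely many patterns, and the set of $y$ with a given pattern is definable. We can therefore list the patterns that occur, solve their programs, and compute $\kappa_R=\max_y\kappa_y$.

Each non-empty trace that occurs belongs to finitely many outputs. We represent it by the lexicographically least one, which is a definable function of $y$.

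**Averaging.** Let $\bar P(u)$ be the average of $P_{u-a}(u)$ over $a\in\Omega$, and let $P_\partial(u)$ be the average over $a\in\partial\Omega$. Both satisfy the accuracy condition with constant $\kappa_R$.

If $u'$ is adjacent to $u$ and $a\notin\partial\Omega$, the box at $u-a$ also contains $u'$. Since $|\partial\Omega|/|\Omega|\le2k/R$, we obtain
$$\bar P(u)\le\lambda\bar P(u')+\tfrac{2k}RP_\partial(u). \tag{6}$$

**Restoring privacy.** Let $\mathsf{Prob}(Y=y)=\nu^{-\|y\|}/Z$ on $\mathbb Z^k$, and let $C=\mathbb E\,\mu^{\|Y\|}$. The number of points of norm $j\ge1$ is a polynomial in $j$, and $1\le\mu<\nu$. So $Z$ and $C$ are computable rationals.

For $x\in\mathbb Z^k$, let $[x]$ be $x$ itself for query answers, and $x$ with its negative coordinates replaced by zero for histograms. Define $P'(u)=\mathbb E\,P_\partial([u+Y])$. For adjacent $u,u'$,
$$P'(u)\le\nu P'(u'),\qquad P_\partial(u)\le ZP'(u). \tag{7}$$

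To bound the error of $P'$, condition on $Y$. If $\|Y\|\le D(u)-\alpha_0$, then $f([u+Y])=f(u)$ and $D([u+Y])\ge D(u)-\|Y\|\ge\alpha_0$. The conditional error is then at most $\kappa_R\mu^{\|Y\|-D(u)}$. Otherwise it is at most $1\le\mu^{\alpha_0+\|Y\|-D(u)}$. Thus $P'$ attains $C(\kappa_R+\mu^{\alpha_0})$. In particular, $\kappa^*(f)$ is finite.

Take $R$ large enough that $\theta=\frac{2kZ\nu}{R(\lambda-\nu)}\le1$, and let $P=(1-\theta)\bar P+\theta P'$. By (6) and (7),
$$P(u)\le\lambda(1-\theta)\bar P(u')+\left(\tfrac{2kZ}R+\theta\right)\nu P'(u')=\lambda P(u').$$
Hence $P$ attains
$$\kappa=\kappa_R+\theta C(\kappa_R+\mu^{\alpha_0}),$$
and $\kappa_R\le\kappa^*(f)\le\kappa$. As $R$ grows, $\theta$ tends to zero and $\kappa_R$ stays bounded. The algorithm increases $R$ until $\kappa-\kappa_R\le\eta$, and returns $\kappa$ and $P$. The description of $P$ has the stated form. ∎

## C Proof of Theorem 8

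**A grid graph.** Fix a deterministic two-counter machine for which halting from a given configuration is undecidable [Minsky 1967]. Represent a configuration $(q,n_1,n_2)$ by a lattice point consisting of the two counters and a unit vector for $q$. Add one *flag* coordinate, initially zero, for each triple $(q,\,n_1\bmod3,\,n_2\bmod3)$.

For each step of the machine, draw a grid path that raises the flag of the source configuration, follows a fixed shortest route to the coordinates of the successor, and lowers the flag. Paths with the same flag start at least 3 apart in some counter and change it by at most 1. So different paths have disjoint interiors.

The configurations and paths form a definable subgraph $\Gamma$ of the grid. By determinism, the machine halts from a configuration exactly when that configuration is connected in $\Gamma$ to a halting one.

Scale $\Gamma$ by 6, and let $X$ be the set of lattice points on the scaled graph. Distinct components are now at distance at least 6. Call a point *even* or *odd* according to its coordinate sum. All configurations are even. Let $x_0$ be the given initial configuration, which we may assume is not itself a halting configuration.

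**Anchors.** Add five coordinates, with unit vectors $e_1,\dots,e_5$. Place *anchors*, each carrying an answer, as follows.

| Base point $x\in X$ | Anchor | Answer |
|---|---|---|
| odd | $x+e_4$ | 0 |
| even | $x+e_1+2e_2$ | 1 |
| even | $x+e_1+2e_3$ | 2 |
| $x_0$ | $x+2e_5$ | 1 |
| a halting configuration | $x+2e_5$ | 2 |

Anchors with different answers are at distance at least 4. Let $f_0(x)$ be the answer of an anchor within distance 1 of $x$, or 0 if there is none. With one more coordinate $z$, define
$$f(x,z)=\begin{cases}(f_0(x)+\max(z-1,0))\bmod 3&\text{if $x$ is an anchor}\\ (f_0(x)+z)\bmod 3&\text{otherwise.}\end{cases}$$
Then $\mathsf{dd}(x,z)>1$ exactly when $x$ is an anchor and $z=0$.

A mechanism can be restricted to $z=0$, or extended by ignoring $z$. So it suffices to ask whether some $(\ln2)$-differentially private mechanism outputs each anchor's answer at that anchor with probability at least $17/20$. Write $p_v(x)$ for the probability of output $v$ at $x$.

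**If the machine halts, there is no such mechanism.** By privacy, the probability of missing an anchor's answer is at most $3/10$ at distance 1 from it, and at most $3/5$ at distance 2. For odd $x'\in X$, this gives $p_1(x')+p_2(x')\le3/10$.

We may assume that all outputs lie in $\{0,1,2\}$. For even $x\in X$, both $p_1$ and $p_2$ are at least $2/5$ at $x+e_1$. So $p_0(x+e_1)\le1/5$, whence $p_0(x)\le2/5$ and $p_1(x)+p_2(x)\ge3/5$.

If $x$ and $x'$ are adjacent, privacy gives $p_v(x)\le2p_v(x')$ for $v=1,2$. The two bounds force equality for both $v$. Thus $(p_1,p_2)$ is the same at all even points on the path from $x_0$ to the halting configuration, and has sum $3/5$. But the last two rows of the table give $p_1\ge2/5$ at one end and $p_2\ge2/5$ at the other, a contradiction.

**If the machine does not halt, there is one.** Let $\Delta_v$ be the distribution with mass $1/5$ on $v$ and $2/5$ on each other answer. Assign $\Delta_0$ to the anchors in the second and third rows. To every other anchor, assign $\Delta_2$ if its base point lies in the component of $x_0$, and $\Delta_1$ otherwise. Each anchor's distribution gives mass $2/5$ to its answer. Anchors with different distributions are at distance at least 5.

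For a point $x$, let $\Delta$ be the common distribution of the anchors within distance 2, or $\Delta_0$ if there are none. Let $j$ be the distance from $x$ to the nearest anchor, capped at 2.

- If $j=2$, output according to $\Delta$.
- If $j\le1$, let $v$ be the answer of a nearest anchor. Output each $v'\ne v$ with probability $2^{j-2}\Delta(v')$, and output $v$ with the remaining probability.

The error at an anchor is $3/20$.

It remains to check privacy for adjacent points. If both have $j=2$, it holds because the distributions $\Delta_v$ are within a factor 2 of one another. Otherwise one point has $j\le1$. Then both use the same $\Delta$, their values of $j$ differ by at most 1, and they use the same $v$ if both have $j\le1$. The probability of each $v'\ne v$ changes by a factor of at most 2. The probability of $v$ is $17/20$, $7/10$ or $2/5$ for $j=0,1,2$, and consecutive values are also within a factor 2. ∎
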